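# SOLVABILITY AND UNSOLVABILITY OF THE COMMON ELEMENT PROBLEM FOR ACCRETIVE MAPPINGS AND NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether a point that is both a zero of an $m$-accretive mapping and a fixed point of a nonexpansive mapping can be approximated when only its existence is assumed. In uniformly smooth spaces the answer is negative in general. For a uniformly smooth norm on $\ell^2$, arbitrarily close to the Hilbert norm, every Borel measurable method, adaptive or randomized, almost surely fails to converge even weakly to the solution of some uniquely solvable problem. In reflexive spaces with a weakly continuous duality mapping the answer is positive: a shrinking scheme with nonconvex subproblems converges strongly. For $X\ne\{0\}$ separable and $1\le p<\infty$, convergent methods exist on all weakly compact convex subsets of $L^p([0,1];X)$ if and only if this space is strictly convex. On $c_0$, on $\mathcal C[0,1]$ and on a weakly compact convex subset of $L^1$, the negative result holds already for a single nonexpansive mapping.

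AMS Mathematics Subject Classification: 47H09; Secondary 47H06, 47J25, 46B20, 03E15.

Key words and phrases: Accretive mapping; common fixed point; uniformly smooth; strictly convex; weakly continuous duality mapping; Borel method.

## 1. Introduction and preliminaries

In what follows $E$ denotes a real Banach space and $C$ a nonempty closed convex subset of $E$. We write $\mathrm{NE}(C)$ for the set of nonexpansive mappings $S:C\to C$, with the topology of pointwise convergence, and $F(S)$ for the fixed point set of $S$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

A possibly multivalued mapping $A$ in $E$ is *$m$-accretive* if each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is a nonexpansive mapping defined on all of $E$. In that case $F(J_r)=A^{-1}(0)$. We call $(C,A)$ an *admissible pair* if $A$ is $m$-accretive and $J_r(C)\subset C$ for all $r>0$. Given $S\in\mathrm{NE}(C)$, the *common element problem* is to approximate a point of
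$$\mathrm{Sol}(S)=F(S)\cap A^{-1}(0).$$

Building on Kim and Xu [15] and Xu [20, 21], Chang, Lee and Chan [7] studied the viscosity scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)SJ_rx_n\big), \tag{1.1}$$
where $C=E$ and $f$ is a contraction. For suitable parameters they proved strong convergence in uniformly smooth spaces, under the hypothesis
$$F(SJ_r)=F(S)\cap F(J_r)\neq\emptyset. \tag{1.2}$$
In reflexive spaces with a weakly continuous normalized duality mapping they treated the case where $S=I$ and $f$ is constant.

Hypotheses like (1.2) are common in this subject; see Bauschke [2] and Chang [6]. In strictly convex spaces, (1.2) follows from $\mathrm{Sol}(S)\ne\emptyset$ by a standard argument (compare Bruck [5]). In every other space it is a real restriction. Indeed, such a space contains vectors $a$ and $b\neq0$, and carries a functional $\lambda$, with
$$\|a+tb\|=1\quad(|t|\le1),\qquad \|\lambda\|=\lambda(a)=1,\qquad \lambda(b)=0. \tag{1.3}$$
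For $Ax=x-\lambda(x)a$ and $Sx=\lambda(x)(a+b)$ we get $\mathrm{Sol}(S)=\{0\}$ but $F(SJ_r)=\mathbb R(a+b)$. The convergence theorems for arbitrary norms in [13] and [17] require compactness, and concern commuting mappings or a single operator.

One may hope that (1.2) is only a defect of the scheme (1.1), and that a better scheme needs nothing more than $\mathrm{Sol}(S)\ne\emptyset$. We decide this question for both classes of spaces considered in [7], and the answers are opposite. No method works in all uniformly smooth spaces (Theorem 2.1), while one scheme works in all reflexive spaces with a weakly continuous duality mapping (Theorem 2.2). We then obtain the negative result for a single mapping in some classical nonreflexive spaces (Theorem 2.3), and an exact dichotomy for weakly compact convex subsets of $L^p([0,1];X)$ (Theorem 2.4). We do not obtain a characterization valid for all Banach spaces.

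The known counterexamples of Genel and Lindenstrauss [10], Güler [11] and Bauschke and Tung [3] defeat particular schemes, on problems that Halpern's iteration solves. The closest work on arbitrary algorithms that we know is Neumann's [18]. It concerns the noncomputability of fixed points and of rates in uniformly convex spaces, whereas here convergence itself is ruled out.

Several ingredients are borrowed. Fixed point sets that are graphs of Lipschitz functions go back to DeMarr's planar example [9]. The fact that finding the only point of a closed subset of Baire space has unbounded Borel complexity is classical; see [4] for a modern treatment. The cuts in Theorem 2.2 are those of Takahashi, Takeuchi and Kubota [19], and our selection rules adapt the priority method of computability theory.

We shall use the following definitions and known results.

**Definition 1.1.** Let $E$ be separable and $(C,A)$ admissible. A *method* is a sequence of Borel mappings
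$$x_n:\mathrm{NE}(C)\times[0,1]\to E,$$
which may depend in any way on $E$, $C$ and $A$. The second variable $\omega$ is a uniformly distributed random seed.

The mapping $(S,x)\mapsto Sx$ is continuous, so every recursion whose evaluation points and parameters are chosen by Borel rules is a method. A limit of Borel mappings, set equal to $0$ where it does not exist, is Borel. Hence implicit steps, resolvents of $I-S$ and infinite inner loops are allowed as well. A Borel rule defined only for some $S$ extends to all $S$ by [14, Theorem 12.2].

**Definition 1.2.** The pair $(C,A)$ is *solvable* if there is a method, not using $\omega$, in which each $x_n$ is determined by finitely many values of $S$, and which converges strongly to a point of $\mathrm{Sol}(S)$ whenever $\mathrm{Sol}(S)\ne\emptyset$.

The pair is *totally unsolvable* if for every method there is $S\in\mathrm{NE}(C)$ such that $\mathrm{Sol}(S)$ is a single point $z$ and, for almost every $\omega$, the sequence $\{x_n(S,\omega)\}$ does not converge weakly to $z$.

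**Definition 1.3.** The space $E$ satisfies *condition* (W) if there is a continuous strictly increasing function $\Phi$ on $[0,\infty)$, with $\Phi(0)=0$, such that $x_n\rightharpoonup z$ implies
$$\Phi(\|x_n-y\|)-\Phi(\|x_n-z\|)\to\Phi(\|z-y\|),\quad\forall y\in E. \tag{1.4}$$

Condition (W) implies *Opial's property*: if $x_n\rightharpoonup z$, then $z$ is the unique minimizer of $y\mapsto\limsup_n\|x_n-y\|$.

**Lemma 1.1** (cf. [16]). *Condition* (W) *holds if the normalized duality mapping $J$ is single-valued and weak-to-weak\* sequentially continuous. It also holds in $\ell^p(X)$ if $\dim X<\infty$ and $1\le p<\infty$.*

For the first assertion take $\Phi(t)=t^2$, and let $w\rightharpoonup0$ along a sequence in the identity $\|w+y\|^2-\|w\|^2=2\int_0^1\langle y,J(w+ty)\rangle\,dt$. The same argument works for a duality mapping with any gauge. For the second take $\Phi(t)=t^p$ and approximate $z-y$ by finitely supported vectors.

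Put $\mathbb N=\{0,1,\dots\}$, $\mathcal N=\mathbb N^{\mathbb N}$ and $\Delta=\{0,1\}^{\mathbb N}$. As usual, $\mathbf\Sigma^0_\xi$ $(1\le\xi<\omega_1)$ denote the additive Borel classes. They increase with $\xi$, exhaust the Borel sets, and are stable under countable unions and continuous preimages.

**Lemma 1.2** ([14, Theorems 18.10, 13.7 and 22.3]). *Let $Y$ and $Y'$ be nonempty Polish spaces.*

(i) *A Borel subset of $Y\times Y'$ whose sections over the points of $Y$ are countable is covered by the graphs of countably many Borel mappings $Y\to Y'$.*

(ii) *Every Borel subset of $Y$ is the image of a closed subset of $\mathcal N$ under a continuous injection.*

(iii) *For each $\xi$ there is a $\mathbf\Sigma^0_\xi$ set $U\subset\Delta\times Y$ whose sections $U_t$, $t\in\Delta$, run through all $\mathbf\Sigma^0_\xi$ subsets of $Y$.*

**Lemma 1.3** (Alspach [1]). *On $\{y\in L^1[0,1]:0\le y\le1\}$ define*
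$$(Ty)(\tau)=\begin{cases}\min\{2y(2\tau),1\},&\tau\le1/2,\\ \max\{2y(2\tau-1)-1,0\},&\tau>1/2.\end{cases}$$
*Then $T$ is an isometric self-mapping that preserves the integral. Its only fixed points are the constants $0$ and $1$.*

To see the last assertion, note that $T$ reduces the measure of $\{0<y<1\}$ by at least one half. A fixed point is therefore the indicator of a set invariant under the ergodic doubling map.

Finally, let $P$ be a linear projection of norm one with $P(C)\subset C$. Then $(C,I-P)$ is admissible, since the resolvents of $I-P$ are $(I+rP)/(1+r)$.

## 2. Main results

Let $W$ be the countable set of nonempty finite sequences in $\mathbb N$, called *words*. Let $\mathcal P$ be the set of all subsets of $W$, with the product topology. For $\sigma\in\mathcal P$ put
$$[\sigma]=\{\alpha\in\mathcal N:\text{no initial segment of }\alpha\text{ belongs to }\sigma\}.$$
All our negative results rest on the following criterion.

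**Lemma 2.1.** *Let $E$ be separable and $(C,A)$ admissible. Suppose that there are a continuous injection $e:\mathcal N\to C$ and a continuous mapping $\sigma\mapsto S_\sigma$ from $\mathcal P$ to $\mathrm{NE}(C)$ such that*
$$\mathrm{Sol}(S_\sigma)=e([\sigma]),\quad\forall\sigma\in\mathcal P.$$
*Then $(C,A)$ is totally unsolvable, and every method fails on one of the mappings $S_\sigma$.*

*Proof.* Fix a method $\{x_n\}$. The argument has three steps.

(I) *The method can reach only countably many candidates.*

Choose $f_j\in E^*$, $j\in\mathbb N$, separating the points of $E$. Let $R$ be the Borel set of triples $(\sigma,\alpha,\omega)$ such that
$$\lim_nf_j\big(x_n(S_\sigma,\omega)\big)=f_j(e(\alpha)),\quad\forall j.$$
By Fubini's theorem, the set $B$ of pairs $(\sigma,\alpha)$ for which the section $R_{\sigma,\alpha}\subset[0,1]$ has positive measure is Borel. For fixed $\sigma$ the sets $R_{\sigma,\alpha}$ are pairwise disjoint, so $B_\sigma$ is countable. Lemma 1.2(i) gives Borel mappings $b_k:\mathcal P\to\mathcal N$ with
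$$B_\sigma\subset\{b_k(\sigma):k\in\mathbb N\},\quad\forall\sigma\in\mathcal P.$$
Fix $\xi<\omega_1$ such that all the sets $\{\sigma:b_k(\sigma)(2k)=1\}$, $k\in\mathbb N$, belong to $\mathbf\Sigma^0_\xi$.

(II) *We construct a continuous family of uniquely solvable problems.*

Take $U\subset\Delta\times(\Delta\times\mathbb N)$ from Lemma 1.2(iii) for this $\xi$. Define a Borel mapping $d:\Delta\to\Delta$ by
$$d(t)(k)=0\iff(t,k)\in U_t.$$
By Lemma 1.2(ii), the graph of $d$ equals $\pi(H)$, where $H\subset\mathcal N$ is closed and $\pi$ is a continuous injection on $H$. Write $\alpha^{\rm ev}$ and $\alpha^{\rm od}$ for the subsequences of $\alpha$ with even and odd indices. The set
$$\Gamma=\{(t,\alpha)\in\Delta\times\mathcal N:\ \alpha^{\rm od}\in H,\ \pi(\alpha^{\rm od})=(t,\alpha^{\rm ev})\}$$
is closed. Each section $\Gamma_t$ consists of exactly one point $\alpha_t$, and $\alpha_t(2k)=d(t)(k)$.

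Define $\sigma(t)\in\mathcal P$ as follows. A word $s$ of length $n$ belongs to $\sigma(t)$ if there is no $(t',\alpha')\in\Gamma$ with $t'|n=t|n$ and $\alpha'|n=s$. This depends on finitely many coordinates of $t$, so $t\mapsto\sigma(t)$ is continuous. Since $\Gamma$ is closed, $[\sigma(t)]=\{\alpha_t\}$.

(III) *One of these problems defeats the method.*

The set $\{(t,k):b_k(\sigma(t))(2k)=1\}$ belongs to $\mathbf\Sigma^0_\xi$, so it equals $U_{t_0}$ for some $t_0$. Put $\sigma=\sigma(t_0)$ and $\alpha=\alpha_{t_0}$. For every $k$,
$$b_k(\sigma)(2k)=1\iff(t_0,k)\in U_{t_0}\iff\alpha(2k)=0.$$
As $\alpha(2k)\in\{0,1\}$, it follows that $\alpha\ne b_k(\sigma)$ for every $k$. Thus $R_{\sigma,\alpha}$ is a null set. It contains every $\omega$ for which $x_n(S_\sigma,\omega)\rightharpoonup e(\alpha)$, and $\mathrm{Sol}(S_\sigma)=\{e(\alpha)\}$. □

**Lemma 2.2.** *Let $Z$ be an infinite-dimensional closed subspace of a Banach space $V$. There are a continuous injection $h$ of $\mathcal N$ into the unit ball of $Z$ and $1$-Lipschitz functions $\phi_\sigma:V\to[0,\infty)$ such that*
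$$\phi_\sigma^{-1}(0)=h([\sigma]),\quad\forall\sigma\in\mathcal P.$$
*For each $x\in V$, the function $\sigma\mapsto\phi_\sigma(x)$ is continuous and has countable range.*

*Proof.* By Riesz's lemma there are unit vectors $e_i\in Z$ with $\|e_i-e_j\|\ge1$ for $i\ne j$. Put $h(\alpha)=\sum_{k\ge0}4^{-k-1}e_{\alpha(k)}$. If $\alpha$ and $\alpha'$ first differ at $k$, then
$$\tfrac13\,4^{-k-1}\le\|h(\alpha)-h(\alpha')\|\le\tfrac83\,4^{-k-1}.$$
Hence $h$ is a homeomorphism onto a closed set $Y$. For $s\in W$, let $Y_s$ be the closed set of all $h(\alpha)$ such that $\alpha$ does not begin with $s$. Choose $\gamma_s>0$ with $\sum_s\gamma_s<\infty$, and put
$$\phi_\sigma(x)=\max\Big\{\operatorname{dist}(x,Y),\ \sup_{s\in\sigma}\min\{\gamma_s,\operatorname{dist}(x,Y_s)\}\Big\},$$
where $\sup\emptyset=0$. This function is $1$-Lipschitz, with zero set $Y\cap\bigcap_{s\in\sigma}Y_s=h([\sigma])$. Since $\gamma_s\to0$, the supremum is continuous in $\sigma$, and it is either zero or attained. □

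**Theorem 2.1.** *Let $(E,|\cdot|)$ be a separable Banach space with a linear projection $P\ne I$ of norm one and infinite rank. For every $\delta>0$ there is a norm $\|\cdot\|$ on $E$ such that:*

(i) $\|x\|\le|x|\le(1+\delta)\|x\|$ *for all $x\in E$;*

(ii) $\|\cdot\|$ *is uniformly smooth if $|\cdot|$ is;*

(iii) *in this norm $A=I-P$ is $m$-accretive, and $(E,A)$ is totally unsolvable.*

*The mapping $S$ on which a given method fails can be chosen to be a nonexpansive retraction, with the unique common element in the unit ball.*

This applies to $\ell^p$ and $L^p[0,1]$, $1<p<\infty$. In $\ell^2$ one can take $A$ of rank one. It also applies to every separable infinite-dimensional uniformly smooth space, after renorming that space as $Z\oplus_2\mathbb R$ with $Z$ a closed hyperplane.

*Proof.* (I) *The norm.*

Let $Z=P(E)$, choose $v\in\ker P$ with $|v|=1$, and let $B$ be the closed unit ball of $|\cdot|$. Let $\|\cdot\|$ be the norm with closed unit ball
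$$B'=B+\{tv:|t|\le\delta\}.$$
The inclusions $B\subset B'\subset(1+\delta)B$ give (i). Moreover $P(B')\subset B$, and $z+tv\in|z|B'$ whenever $|t|\le\delta|z|$. Therefore
$$|Px|\le\|x\|\quad(x\in E),\qquad\|z+tv\|=|z|\quad(z\in Z,\ |t|\le\delta|z|). \tag{2.1}$$

(II) *Uniform smoothness.*

Suppose that the dual norm $|\cdot|_*$ is uniformly convex. We show that the new dual norm $\|f\|_*=|f|_*+\delta|f(v)|$ is uniformly convex too. Let $\|f_n\|_*=\|g_n\|_*=1$ and $\|f_n+g_n\|_*\to2$. Then $|f_n|_*+|g_n|_*-|f_n+g_n|_*\to0$, and $|f_n|_*,|g_n|_*\ge(1+\delta)^{-1}$. With $\hat f=f/|f|_*$, the triangle inequality gives
$$|f|_*+|g|_*-|f+g|_*\ge\min\{|f|_*,|g|_*\}\big(2-|\hat f+\hat g|_*\big).$$
Hence $|\hat f_n+\hat g_n|_*\to2$, and so $\hat f_n-\hat g_n\to0$. Since $f_n=\hat f_n/\|\hat f_n\|_*$ and $g_n=\hat g_n/\|\hat g_n\|_*$, we obtain $f_n-g_n\to0$. This proves (ii).

(III) *The mappings.*

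By (2.1), $\|P\|=1$. Thus $A$ is $m$-accretive, and $A^{-1}(0)=Z$. Apply Lemma 2.2 with $V=(Z,|\cdot|)$ and define
$$S_\sigma x=Px+\delta\,\phi_\sigma(Px)\,v. \tag{2.2}$$
Since $\phi_\sigma$ is $1$-Lipschitz, (2.1) yields
$$\|S_\sigma x-S_\sigma y\|=|Px-Py|\le\|x-y\|.$$
Also $PS_\sigma=P$, so $S_\sigma$ is a retraction. A point $z\in Z$ is fixed by $S_\sigma$ exactly when $\phi_\sigma(z)=0$. Hence $\mathrm{Sol}(S_\sigma)=h([\sigma])$, and Lemma 2.1 finishes the proof. □

**Remark 2.1.** Measurability need not be assumed in Theorem 2.1 for a deterministic procedure that makes finitely many evaluations of $S$ before each output. For fixed $x$, the vector $S_\sigma x$ takes countably many values, each on a closed subset of $\mathcal P$. On the family (2.2) such a procedure thus has countably many finite histories, each occurring on a closed set. So its outputs are Borel functions of $\sigma$, which is all that the proof of Lemma 2.1 uses.

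**Remark 2.2.** The construction has a finite-dimensional counterpart. Take $Z=\mathbb R^m$. By comparison of volumes, its unit ball contains $2^m$ points $z_i$ at mutual distances at least $1/2$. Use $\phi_i(z)=\min\{1/4,|z-z_i|\}$ in (2.2). Then $z_i$ is the only common element, and
$$\|x-Sx\|+\|Ax\|\ge\|Sx-Px\|=\frac{\delta}{1+\delta}\,\phi_i(Px).$$
For each $x$, we have $\phi_i(Px)\ne1/4$ for at most one $i$. A deterministic procedure therefore needs at least $2^m-1$ evaluations, in the worst case, to make the left side smaller than $\delta/(4+4\delta)$. By contrast, for a single contraction of a cube in an $\ell^p$ norm, polynomially many evaluations give a small residual [12].

For the second class of spaces in [7], neither (1.2) nor strict convexity is needed. By Lemma 1.1, the next theorem covers that class.

**Theorem 2.2.** *Let $E$ be a reflexive Banach space satisfying* (W). *Let $(C,A)$ be admissible and let $S\in\mathrm{NE}(C)$ with $\mathrm{Sol}(S)\neq\emptyset$. Fix $r>0$ and positive numbers $\varepsilon_k\to0$. Starting from $x_0\in C_0=C$, define*
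$$C_{n+1}=\big\{q\in C_n:\ \max\{\|Sx_n-q\|,\|J_rx_n-q\|\}\le\|x_n-q\|\big\},$$
*and let $x_{n+1}$ be any point of $C_{n+1}$ at which the integer vector*
$$M_n(q)=\big(m_0(q),\dots,m_n(q)\big),\qquad m_k(q)=\big\lceil\|q-x_k\|/\varepsilon_k\big\rceil,$$
*is lexicographically least. Then $\{x_n\}$ is well defined and converges strongly to a point $z\in F(S)\cap A^{-1}(0)$ with*
$$\|z-x_0\|\le\operatorname{dist}(x_0,\mathrm{Sol}(S))+\varepsilon_0. \tag{2.3}$$

Each step uses one value of $S$ and one value of $J_r$. The sets $C_n$ need not be convex, and we make no claim about the cost of selecting $x_{n+1}$.

*Proof.* (I) *The sequence is well defined and bounded.*

Nonexpansiveness gives $\mathrm{Sol}(S)\subset C_n$ for all $n$. The lexicographic order on $\mathbb N^{n+1}$ is a well-ordering, so $x_{n+1}$ exists. For $p\in\mathrm{Sol}(S)$ we have $m_0(x_n)\le m_0(p)$, whence
$$\|x_n-x_0\|\le\|p-x_0\|+\varepsilon_0. \tag{2.4}$$

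(II) *Each $C_n$ is weakly sequentially closed.*

Let $q_j\rightharpoonup q$ and $\|y-q_j\|\le\|x-q_j\|$ for all $j$. Subtracting two instances of (1.4) gives
$$\Phi(\|y-q\|)-\Phi(\|x-q\|)=\lim_j\big[\Phi(\|y-q_j\|)-\Phi(\|x-q_j\|)\big]\le0.$$
So each inequality defining $C_n$ passes to weak limits, and $C$ itself is weakly closed.

(III) *For each $k$, the integer $m_k(x_n)$ is eventually constant.*

For $n>k$, the point $x_n$ minimizes $M_k$ over $C_n$. The sets $C_n$ decrease, so the sequence $\{M_k(x_n)\}_{n>k}$ is lexicographically nondecreasing. By (2.4) it takes finitely many values. It is therefore eventually constant. Write $\mu_k$ for the eventual value of $m_k(x_n)$.

(IV) *The sequence converges strongly.*

Choose a subsequence with $x_{n_j}\rightharpoonup z$ and $\|x_{n_j}-z\|\to\ell$. By (II), $z$ lies in every $C_n$. Weak lower semicontinuity gives $\|z-x_k\|\le\mu_k\varepsilon_k$, that is, $m_k(z)\le\mu_k$ for all $k$. On the other hand, the minimality of $x_n$ shows that $M_k(z)$ is lexicographically at least $(\mu_0,\dots,\mu_k)$. Hence $m_k(z)=\mu_k$ for all $k$, and
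$$\limsup_n\|x_n-x_k\|\le\mu_k\varepsilon_k\le\|z-x_k\|+\varepsilon_k. \tag{2.5}$$
Apply (1.4) to $\{x_{n_j}\}$ with $y=x_k$. Together with (2.5), this gives
$$\Phi(\ell)\le\Phi(\|z-x_k\|+\varepsilon_k)-\Phi(\|z-x_k\|).$$
The right side tends to $0$ as $k\to\infty$, because $\Phi$ is uniformly continuous on bounded sets. Thus $\ell=0$. Taking $k=n_j$ in (2.5), we find
$$\limsup_n\|x_n-z\|\le2\|z-x_{n_j}\|+\varepsilon_{n_j}\to0\quad(j\to\infty).$$

(V) *The limit is a common element.*

Since $z\in C_{n+1}$, both $\|Sx_n-z\|$ and $\|J_rx_n-z\|$ are at most $\|x_n-z\|$. Letting $n\to\infty$ gives $Sz=J_rz=z$. Finally, (2.3) follows from (2.4). □

In Theorem 2.1 the difficulty comes from the intersection, since in a uniformly smooth space each of $F(S)$ and $A^{-1}(0)$ can be reached separately by the viscosity method [20]. In some classical nonreflexive spaces one mapping is enough. For $L^1$, and later for Bochner spaces, we need a second coding device.

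**Lemma 2.3.** *There are $\{0,1\}$-valued functions $g_\alpha$ $(\alpha\in\mathcal N)$ on $[0,1]$, a convex set $K$ of $[0,1]$-valued functions, and measurable sets $D_\sigma\subset[0,1]$ $(\sigma\in\mathcal P)$ with the following properties for every $1\le p<\infty$. The set $K$ is weakly compact in $L^p$, the mapping $\alpha\mapsto g_\alpha$ is a continuous injection into $L^p$, the mapping $\sigma\mapsto1_{D_\sigma}$ is continuous into $L^p$, and*
$$\{g\in K:\ g\in\{0,1\}\text{ a.e.},\ g=0\text{ a.e. on }D_\sigma\}=\{g_\alpha:\alpha\in[\sigma]\}. \tag{2.6}$$

*Proof.* Partition $[0,1]$, up to a null set, into nondegenerate intervals $I_s$ $(s\in W)$ and $L_k$ $(k\in\mathbb N)$. On $L_k$ let $r_{k,0},r_{k,1},\dots$ be the rescaled binary digit functions. Any two of them differ on half of $L_k$. Put $g_\alpha=r_{k,\alpha(k)}$ on $L_k$. On $I_s$ put $g_\alpha=1$ if $\alpha$ begins with $s$, and $g_\alpha=0$ otherwise. Let $D_\sigma=\bigcup_{s\in\sigma}I_s$.

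Injectivity is clear, and both continuity assertions follow by dominated convergence. The set $Y=\{g_\alpha:\alpha\in\mathcal N\}$ is closed in $L^1$: if $\{g_{\alpha_n}\}$ is Cauchy, then $\alpha_n(k)$ is eventually constant for each $k$.

Let $K$ be the closed convex hull of $Y$. The $L^p$ topologies agree on the order interval $\{0\le g\le1\}$, and this interval is weakly compact in each $L^p$. Hence so is $K$.

Let $g\in K$ be $\{0,1\}$-valued. On $K$ the function
$$y\mapsto\|y-g\|_1=\int(y+g-2yg)$$
is continuous and affine. Its infimum over $Y$ therefore equals its infimum over $K$, which is $0$. So $g=g_\alpha$ for some $\alpha$. Finally, $g_\alpha$ vanishes on $D_\sigma$ exactly when $\alpha\in[\sigma]$. □

**Theorem 2.3.** *For $A=0$, so that $\mathrm{Sol}(S)=F(S)$, the pair $(C,A)$ is totally unsolvable in each of the following cases, with the usual norms:*

(a) *$C=E=c_0$, or $C=E=\mathcal C(M)$ with $M$ an infinite compact metric space;*

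(b) *$C$ is a suitable weakly compact convex subset of $E=L^1[0,1]$.*

Since $I-S$ is $m$-accretive for $S\in\mathrm{NE}(E)$, part (a) also shows that no resolvent method with Borel rules approximates a zero of every $m$-accretive mapping having one in these spaces.

*Proof.* (a) Consider first the space $c$ of convergent sequences. Splitting the indices modulo $3$, write its elements as triples $(x,x',w)$ of sequences with a common limit. Apply Lemma 2.2 with $Z=c_0$ and $V=c$, and put
$$S_\sigma(x,x',w)=\big(-x',\,-x,\,(\phi_\sigma(x),-w_0,-w_1,\dots)\big).$$
This is a nonexpansive mapping of $c$ into $c$, and it maps $c_0$ into $c_0$. At a fixed point, $x'=-x$ and $w_k=(-1)^k\phi_\sigma(x)$. Since $w$ converges, $\phi_\sigma(x)=0$. So in both spaces
$$F(S_\sigma)=\{(h(\alpha),-h(\alpha),0):\alpha\in[\sigma]\},$$
and Lemma 2.1 applies.

In $M$ choose distinct points $t_n\to t_\infty$, and pairwise disjoint open balls around the $t_n$ that avoid $t_\infty$. Choose continuous functions $0\le\psi_n\le1$ supported in these balls, with $\psi_n(t_n)=1$. Define $R:\mathcal C(M)\to c$ and $L:c\to\mathcal C(M)$ by
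$$Rx=(x(t_n))_n,\qquad Ly=y_\infty+\sum_n(y_n-y_\infty)\psi_n,$$
where $y_\infty=\lim_ny_n$. Both operators have norm one, and $RL=I$. Thus $LS_\sigma R$ is nonexpansive with fixed point set $L(F(S_\sigma))$, and Lemma 2.1 applies again.

(b) We work in $L^1([0,1]^2)\oplus_1L^1([0,1]^2)$, which is linearly isometric to $L^1[0,1]$. For $y=y(t,\tau)$ write $\bar y(t)=\int_0^1y(t,\tau)\,d\tau$, and let the mapping $T$ of Lemma 1.3 act in the variable $\tau$. Regard functions of $t$ as functions on the square. With $K$ and $D_\sigma$ from Lemma 2.3, put
$$C=\{(y_1,y_2):\ 0\le y_1,y_2\le1,\ \ \bar y_1=2\bar y_2\in K\},$$
$$S_\sigma(y_1,y_2)=\big(Ty_1,\ 1_{D_\sigma}Ty_2+(1-1_{D_\sigma})\bar y_2\big).$$
The set $C$ is a closed convex subset of an order interval, hence weakly compact. For each $t$, both components of $S_\sigma$ are nonexpansive in $L^1(d\tau)$ and preserve the integral in $\tau$. So $S_\sigma\in\mathrm{NE}(C)$, and it depends continuously on $\sigma$.

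Let $(y_1,y_2)$ be a fixed point. By Lemma 1.3, $y_1=g$ for a $\{0,1\}$-valued $g\in K$. Off $D_\sigma$ we have $y_2=\bar y_2=g/2$. For almost every $t\in D_\sigma$, the function $y_2(t,\cdot)$ is the constant $0$ or $1$, and its mean is $g(t)/2\le1/2$. Hence $y_2=g=0$ there. Conversely, every pair of this form is fixed. By (2.6),
$$F(S_\sigma)=\{(g_\alpha,g_\alpha/2):\alpha\in[\sigma]\},$$
and Lemma 2.1 completes the proof. □

For the positive half of our dichotomy we need a method that uses no smoothness.

**Lemma 2.4.** *Let $E$ be separable, and suppose that $E$ is strictly convex or has Opial's property. If $E$ is reflexive or $C$ is weakly compact, then every admissible pair $(C,A)$ is solvable. Each iterate can be determined from finitely many values of $S$ and of one resolvent $J_r$.*

*Proof.* Fix a dense sequence $\{u_i\}_{i\ge1}$ in $C$ and put
$$U_n=\big\{q\in C:\ \max\{\|Su_i-q\|,\|J_ru_i-q\|\}<\|u_i-q\|+1/n\ \text{ for all }i\le n\big\}.$$
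These sets are relatively open, decrease, and contain $\mathrm{Sol}(S)$. Suppose that $p\in\mathrm{Sol}(S)$. Let $\rho_n=\operatorname{dist}(\cdot,U_n)$ and $\rho=\sup_n\rho_n$.

(I) *We claim that*
$$\rho(x)\le\operatorname{dist}(x,\mathrm{Sol}(S))\le2\rho(x),\quad\forall x\in C. \tag{2.7}$$

The first inequality is clear. Choose $q_n\in U_n$ with $\|x-q_n\|\to\rho(x)$, and a subsequence $q_{n_j}\rightharpoonup q$. Put $\kappa(y)=\limsup_j\|y-q_{n_j}\|$. The inequalities $\kappa(Sy)\le\kappa(y)$ and $\kappa(J_ry)\le\kappa(y)$ hold for $y=u_i$, and so for all $y\in C$ by continuity. Therefore
$$G=\{y\in C:\kappa(y)\le\rho(x)\}$$
is a weakly compact convex set, invariant under $S$ and $J_r$. It contains $x$, and $\|y-x\|\le\kappa(y)+\kappa(x)\le2\rho(x)$ for $y\in G$.

If $E$ is strictly convex, $G$ has a unique point nearest to $p$. Neither mapping increases distances to $p$, so this point is fixed by both. If $E$ has Opial's property, $q$ is the unique minimizer of $\kappa$, so it lies in $G$ and is fixed by both. This proves (2.7).

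(II) *The iteration.*

Let $\psi$ be $\rho$ or one of the $\rho_n$. Let $y_0(\psi)$ be the first $u_i$ with $\psi(u_i)\le1$. Let $y_{k+1}(\psi)$ be the first $u_i$ with
$$\psi(u_i)\le2^{-k-1}\quad\text{and}\quad\|u_i-y_k(\psi)\|\le3\cdot2^{-k}.$$
These points exist. Indeed, $\psi$ is continuous and vanishes at $p$, and if $\psi(y)\le2^{-k}$ then $\psi$ has a zero in $C$ within distance $2\cdot2^{-k}$ of $y$. For $\psi=\rho$ this follows from (2.7).

Define $x_n=y_n(\rho_n)$. This makes sense for any $S$ with $U_n\neq\emptyset$; otherwise put $x_n=u_1$. The point $x_n$ is determined by $Su_i$ and $J_ru_i$, $i\le n$. It is a Borel function of $S$, because $\rho_n(x)=\inf\{\|x-u_j\|:u_j\in U_n\}$.

(III) *Convergence.*

Since $\rho_n\uparrow\rho$, induction on $k$ shows that $y_k(\rho_n)=y_k(\rho)$ for all large $n$. Indeed, once the previous choices agree, the index selected for $\rho$ is eligible for $\rho_n$, and each of the finitely many smaller indices is eventually ineligible.

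The sequence $\{y_k(\rho)\}$ converges to a point $z$ with $\|z-y_k(\rho)\|\le6\cdot2^{-k}$, and $z\in\mathrm{Sol}(S)$ by (2.7). Also $\|x_n-y_k(\rho_n)\|\le6\cdot2^{-k}$ for $n\ge k$. Hence $\limsup_n\|x_n-z\|\le12\cdot2^{-k}$ for every $k$. □

**Theorem 2.4.** *Let $X\ne\{0\}$ be a separable Banach space, $1\le p<\infty$ and $E=L^p([0,1];X)$.*

(a) *If $E$ is strictly convex, that is, if $p>1$ and $X$ is strictly convex, then every admissible pair with $C$ weakly compact is solvable. If in addition $X$ is reflexive, every admissible pair is solvable.*

(b) *If $E$ is not strictly convex, there is a totally unsolvable admissible pair with $C$ weakly compact and $A$ bounded and linear. When $p=2$, the pair $(E,A)$ is totally unsolvable as well.*

*In particular, for $X$ separable and reflexive and $E=L^2([0,1];X)$, the pair $(E,A)$ is solvable for every $m$-accretive $A$ if and only if $X$ is strictly convex.*

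*Proof.* Part (a) follows from Lemma 2.4, since $E$ is reflexive when $p>1$ and $X$ is reflexive. If $p=1$, then $E$ contains $L^1[0,1]$ isometrically, and (b) follows from Theorem 2.3(b).

It remains to treat the case where $X$ is not strictly convex. Take $a,b\in X$ and $\lambda\in X^*$ as in (1.3). Then
$$\|sa+tb\|\ge|s|\quad(s,t\in\mathbb R),\qquad\text{with equality if }|t|\le|s|. \tag{2.8}$$
With the notation of Lemma 2.3, put
$$C=\{ga+wb:\ g\in K,\ w\in L^p,\ 0\le w\le1\},\qquad Px=(\lambda\circ x)\,a,\qquad A=I-P.$$
The set $C$ is weakly compact and convex. The operator $P$ is a projection of norm one with $P(C)\subset C$, so $(C,A)$ is admissible. Define
$$S_\sigma(ga+wb)=ga+\theta_\sigma(g)\,b,\qquad\theta_\sigma(g)=\begin{cases}g&\text{on }D_\sigma,\\ \min\{g,1-g\}&\text{off }D_\sigma.\end{cases}$$
Then $S_\sigma$ maps $C$ into $C$ and depends continuously on $\sigma$. We have $|\theta_\sigma(g)-\theta_\sigma(g')|\le|g-g'|$ pointwise. For $x=ga+wb$ and $x'=g'a+w'b$, it follows from (2.8) that
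$$\|S_\sigma x-S_\sigma x'\|=\|g-g'\|_p\le\|x-x'\|.$$
The point $ga+wb$ is a common element exactly when $w=\theta_\sigma(g)=0$. By (2.6),
$$\mathrm{Sol}(S_\sigma)=\{g_\alpha a:\alpha\in[\sigma]\},$$
and Lemma 2.1 applies.

If $p=2$, let $\Pi$ be the metric projection of the Hilbert space $L^2$ onto $K$. The mapping $x\mapsto S_\sigma\big(\Pi(\lambda\circ x)\,a\big)$ is a nonexpansive extension of $S_\sigma$ to $E$ with values in $C$. It has the same fixed points as $S_\sigma$, so Lemma 2.1 applies to $(E,A)$. □

**Remark 2.3.** Let $X$ be a smooth normed plane that is not strictly convex. The spaces $\ell^2(X)$ and $L^2([0,1];X)$ are uniformly smooth, by Day's theorem [8] and duality. Each is finitely representable in the other, as one sees from step functions. In the first space every admissible pair is solvable, by Lemmas 1.1 and 2.4. In the second there is a totally unsolvable pair with $C=E$, by Theorem 2.4. Consequently, no property invariant under mutual finite representability can characterize solvability among uniformly smooth spaces. This includes every condition on the moduli of convexity and smoothness.
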